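# Approximate Bayesian Computation at Zero Tolerance in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the cost of removing the tolerance from approximate Bayesian computation (ABC) when there are many summary statistics. We give an algorithm that uses only forward simulations and computes the likelihood of $d$ additive summaries of $n$ independent observations, to $L^1$ error $\delta$, in time polynomial in $n$ and $1/\delta$. For empirical Fourier coefficients the tolerance is zero, the only model assumption is a lower bound on the density, and $d$ may be as large as $n$ up to logarithmic factors. The Gaussian synthetic likelihood already fails when $d\gg\sqrt n$. The algorithm is a complex Langevin diffusion, and its correctness is proved by a multilevel argument.

## 1 Introduction

Our subject is Bayesian inference for a model that can be simulated but whose likelihood is unavailable. ABC compares a $d$-dimensional summary of the data with simulated summaries, up to a tolerance $\epsilon$. Few summaries lose information, while rejection sampling costs of order $\epsilon^{-d}$ per draw; see [3].

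Jasra, Jo, Nott, Shoemaker and Tempone [9] proposed a hierarchy of tolerances as a way to approach $\epsilon=0$ cheaply (see also [20]). They closed by asking what can be gained when the summaries are not sufficient. Their bound on the weights between levels, Proposition 3.1 of [9], is proved with the data a fixed distance from all pseudo-data, so it does not cover data generated by the model. The rare event method of [15] has a cost analysis that is asymptotic in $\epsilon$, and does not establish mixing in growing dimension. Some assumption is unavoidable: sampling pseudo-data at small tolerance is NP-hard in general, even for $d=1$ [12, Theorem 1.2].

The usual alternative is an analytic approximation to the density of the summary, either Gaussian [21] or saddlepoint [6]. For sums of $n$ independent vectors, the relative error of the saddlepoint approximation was bounded by $O(d^3/n)$ in [18] and by $O(d^2/n)$ in [10], under regularity conditions. We know of no earlier polynomial-time guarantee at zero tolerance for continuous summaries of this kind when $d$ is close to $n$.

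We provide one. Theorem 3.1 computes the ABC likelihood in polynomial time under a condition that involves couplings of single observations only. Theorem 3.2 verifies the condition for the empirical characteristic function and removes the tolerance. For example, take observations of fixed dimension with densities bounded below, polynomially bounded frequencies, and any inverse polynomial accuracy. Then order $n/\log^4 n$ summaries can be used. This range is optimal up to the logarithm, since more than a constant times $n$ summaries have no joint density. No smoothness of the model or simulator is required.

The diffusion is the complex Langevin method of Parisi [14] and Klauder [11], which is known to converge to wrong answers in some problems. Its formal justification by integration by parts, and the role of confinement to a strip, are discussed in [1, 2]. Those identities do not determine the integration contour [16]. Our main step is to identify the answer through positivity: the computed function respects convolution with one small summand, and this fact can be carried from fine scales to coarse ones. We also borrow the covariance representation of Helffer and Sjöstrand [8], Lindeberg's replacement method, and product-form estimation [13].

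Section 2 sets out the problem and the multilevel assumption. Section 3 gives the algorithm, the results and the example. Section 4 discusses limitations. The proofs are in the appendix.

## 2 Multilevel ABC

### 2.1 ABC Approximation

The parameter $\theta$ has prior $\pi$. Given $\theta$, the observations $U_1,\dots,U_n$ are independent, and need not be identically distributed. The summary is
$$S=\sum_{i=1}^n\psi(U_i)\in\mathbb R^d,\qquad d\le n .$$
Let $p_\epsilon(y|\theta)$ be the density of $S+\epsilon Z$, with $Z$ an independent standard Gaussian vector. The ABC posterior with Gaussian kernel is
$$\eta_\epsilon(d\theta|y)\propto p_\epsilon(y|\theta)\pi(d\theta).$$
When $S$ has a density, $\eta_0$ is the exact posterior given the summary. We usually fix $\theta$ and omit it.

One simulation returns one data set. Arithmetic, elementary functions, uniform and Gaussian draws, and evaluation of a coordinate of $\psi$ have unit cost. The letters $C,c$ denote positive absolute constants that may change between appearances.

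### 2.2 ML Assumption

Multilevel Monte Carlo [7] would ordinarily require couplings of successive ABC posteriors. We ask only for couplings of each observation with a copy of itself.

**(A1)** There are $L\ge0$, $D\ge1$ and matrices
$$\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_{L+1}=(\epsilon^2/n)I\succ0$$
with the following property. For every $i$ and $0\le l\le L$ there is a pair $(U_i,U_i^l)$, both members having the law of $U_i$, such that $v=\psi(U_i)-\psi(U_i^l)$ satisfies
$$\mathbb E[vv^T]+\Sigma_{L+1}\succeq\Sigma_l,\qquad v^T\Sigma_{l+1}^{-1}v\le D\quad\text{a.s.}$$
For $l=0$ the two members are independent.

Thus a perturbation at one level has leverage at most $D$ relative to the next finer level. In the example, $U_i^l$ is a displacement of $U_i$ of size $2^{-l}$, $D$ is of order $d$, and $L$ is logarithmic in $1/\epsilon$. The algorithm is given $\epsilon$, $L$ and $\Sigma_0$. It never samples the couplings.

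## 3 Complex Langevin for ABC

### 3.1 Approach

If $\Lambda$ is the cumulant generating function of $S+\epsilon Z$, then
$$p_\epsilon(y)=(2\pi)^{-d}\int_{\mathbb R^d} e^{\Phi(\mathrm it)}dt,\qquad \Phi(z)=\Lambda(z)-y\cdot z .$$
The dot product is bilinear throughout. The integrand oscillates, and we replace the integral by expectations under a diffusion in $\mathbb C^d$.

Fix a number $N\ge2$ of simulations and an accuracy $\delta\in(0,1/2)$. Put
$$M=\lceil10^3nN^2/\delta\rceil,\qquad K=C_0\log M,$$
where $C_0$ is a large absolute constant, chosen last. We assume $K\le M$, as will follow from the hypothesis of Theorem 3.1. A quantity is *moderate* if it is at most $M^C$ in modulus, and *negligible* if it is at most $M^Ce^{-cK}$. Here $C,c$ do not depend on $C_0$. We write $a\approx b$ when $a-b$ is negligible.

**Frames and actions.** A *frame* is a positive definite matrix $A$ and a set $\mathcal V$ of at most $M$ real vectors satisfying $v^TA^{-1}v\le1/K$. Within a frame we use the coordinates $A^{1/2}z$, $A^{-1/2}y$ and $A^{-1/2}v$, in which $A=I$. In these coordinates set
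$$\Omega=\{z\in\mathbb C^d:\ |z|\le M^{16},\ \ |v\cdot\operatorname{Im}z|\le1/10\ \text{ for all }v\in\mathcal V\}.$$
An *action* is a function $\Phi$, holomorphic near $\Omega$ and real at real points, with
$$\Phi(0)=0,\quad|\nabla\Phi(0)|\le M^{15},\quad \operatorname{Re}\nabla^2\Phi\succeq I,\quad\|\nabla^2\Phi\|\le M\quad\text{on }\Omega .$$
Actions form a convex set, which contains $Q(z)=z\cdot z/2$.

**The diffusion.** Let $\Pi$ be the nearest-point projection onto $\Omega$. For a function $F$ on $\Omega$, let $\widetilde F$ be the convolution of $F\circ\Pi$ with a product of $d$ smooth radial probability densities on $\mathbb C$, each a fixed bump rescaled to radius $d^{-1/2}$. If $F$ is holomorphic, the mean value property gives $\widetilde F=F$ on $\frac34\Omega$. With $\widetilde z$ denoting this operation applied to the identity, define
$$b(z)=\widetilde{\nabla\Phi}(z)+M^2(z-\widetilde z),\qquad dz_s=-b(z_s)\,ds+\mathrm i\sqrt2\,dW_s, \tag{1}$$
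where $W$ is a Brownian motion in $\mathbb R^d$. On $\frac34\Omega$ the drift is simply $-\nabla\Phi$.

We show in Appendix A that (1) has a unique stationary law. Write $\mathbb E_\Phi$ for expectation under it and $\langle F\rangle_\Phi=\mathbb E_\Phi\widetilde F(z)$. Define
$$\mathcal Z(\Phi)=\det(2\pi A)^{-1/2}\exp\int_0^1\langle\Phi-Q\rangle_{Q+t(\Phi-Q)}\,dt. \tag{2}$$
The stationary law is invariant under conjugation, so $\mathcal Z(\Phi)>0$.

**Systems.** A *system* $\mathfrak S$ consists of $\epsilon Z$ and finitely many finitely supported random vectors, called *sites*, all independent. Let $p_{\mathfrak S}$ and $\Lambda$ be the density and cumulant generating function of their sum. A *difference* of a site is the difference of two of its atoms. The system *fits* a frame if all differences lie in $\mathcal V$ and
$$2A\preceq\nabla^2\Lambda(a)\preceq MA/2\qquad\text{for all real }a\in\Omega .$$
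In that case $\Lambda(z)-y\cdot z$ is an action whenever $y$ is within $M^{15}$ of the mean, in frame coordinates (Appendix B). For such $y$ set
$$q_{\mathfrak S}(y)=\mathcal Z(\Lambda(z)-y\cdot z),$$
and set $q_{\mathfrak S}(y)=0$ otherwise.

**Padding.** The covariance of a site collapses under a large exponential tilt. To prevent this we *pad* the site. For each of its nonzero differences $v$, with both signs, and each $j=0,\dots,M^{16}$, we add a site equal to $Kv$ or $0$, with odds $e^{-K-j}$ for $Kv$. All the added sites vanish outside an event of negligible probability.

**The algorithm.** Let $m=\lfloor n/(L+1)\rfloor$ and $A_l=m\Sigma_l/160$. Split the indices into batches $I_1,\dots,I_L$ of size $m$ and a remaining batch $I_0$.

1. Simulate $N$ data sets. Let the *pool* $\widehat\nu_i$ be the empirical law of the $N$ values of $\psi(U_i)$.
2. Return zero unless $\sum_{i\in I_0}(\operatorname{Cov}\widehat\nu_i+\Sigma_{L+1}/4)\succeq m\Sigma_0/10$.
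3. Form the system $\mathfrak S$ of the $n$ padded pools. Take the frame with matrix $A_0$ whose set $\mathcal V$ consists of the differences in $\mathfrak S$.
4. Return an estimate $\widehat p(y)$ of $q_{\mathfrak S}(y)$, computed from (2) by Euler simulation of (1), as specified in Appendix C.

### 3.2 Some Analysis

The first result says that $\mathcal Z$ obeys the rules of an integral.

**Proposition 3.1.** *Let $\Phi$ and $\Phi+V$ be actions in one frame.*

*(a) $\log\mathcal Z(\Phi+V)-\log\mathcal Z(\Phi)\approx\int_0^1\langle V\rangle_{\Phi+tV}\,dt$.*

*(b) If $\Phi=z\cdot Hz/2-y\cdot z$, then $\mathcal Z(\Phi)$ is the $\mathcal N(0,H)$ density at $y$, up to negligible relative error.*

*(c) If $|\nabla V|\le2K^{-1/2}$ on $\Omega$, then $\mathcal Z(\Phi+V)/\mathcal Z(\Phi)$ equals $\mathbb E_\Phi[e^{V(z)};z\in\frac12\Omega]$ up to negligible relative error. Its logarithm is $\langle V\rangle_\Phi+O(1/K)$.*

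*(d) If $\Phi$ is also an action in a frame $(A',\mathcal V')$ with $A\preceq A'\preceq MA$, the two values of $\log\mathcal Z(\Phi)$ differ negligibly.*

This does not make $q_{\mathfrak S}$ the true density. A lattice-valued sum, for instance, has small-scale structure that the diffusion cannot see. The next result is what allows us to identify $q_{\mathfrak S}$.

**Proposition 3.2.** *Let $\mathfrak S$ fit a frame, and write $q=q_{\mathfrak S}$.*

*(a) If the system still fits after adding a site with law $\nu$, then*
$$\|q_{\mathfrak S+\nu}-q*\nu\|_1\le M^Ce^{-cK}(1+\|q\|_1).$$

*(b) If $\mathfrak S$ also fits a frame with $A\preceq A'\preceq MA$, the two versions of $q$ satisfy the same bound.*

*(c) For any probability law $\nu$ on $\{v:v^TA^{-1}v\le1/K\}$,*
$$\int\Big(\int q(y-v)^2\nu(dv)\Big)^{1/2}dy\le\sqrt2\,\|q\|_1+M^Ce^{-cK}.$$

Convolution contracts $L^1$, so the errors in (a) only add up. We start from the Gaussian kernel, where $q$ is correct, and add a batch of very small sites. These increase the covariance. After a change of frame, the next batch is small in its turn. Repeating this gives the main result.

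**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Assume (A1), let $N\ge2$ and $\delta\in(0,1/2)$, and suppose*
$$n\ge C\,D\,(L+1)\log^3(nN/\delta). \tag{3}$$
*For any $y$, the algorithm uses $N$ simulations and at most $(nN/\delta)^C$ operations. Its output is non-negative and satisfies*
$$\int|\mathbb E\widehat p(y)-p_\epsilon(y)|\,dy\le\delta,\qquad\int\mathbb E|\widehat p(y)-p_\epsilon(y)|\,dy\le\delta+\frac{3n}{\sqrt N}.$$

The cost bound does not involve $\epsilon$.

### 3.3 Example

Let $U_i\in\mathbb R^r$. Take $d/2$ nonzero frequencies $k\in\mathbb Z^r$, distinct up to sign and with $|k|\le k_*$. Let $\psi(u)$ have the coordinates $\cos(2\pi k\cdot u)$ and $\sin(2\pi k\cdot u)$. Then $S/n$ is the empirical characteristic function at these frequencies, a standard summary for stable laws.

**(A2)** For every $i$ and $\theta$, the variable $U_i\bmod\mathbb Z^r$ has a density that is at least a known $\gamma>0$.

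**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Assume (A2), let $\delta\in(0,1/2)$, and suppose*
$$n\ge C\,\frac{rd}{\gamma}\log^4(nk_*/\delta). \tag{4}$$
*Then $S$ has a density $p_0(\cdot|\theta)$. With at most $Cn^2/\delta^2$ simulations and $(n/\delta)^C$ operations, one can compute $\widehat p(y|\theta)\ge0$ such that, for every $\theta$,*
$$\int\mathbb E|\widehat p(y|\theta)-p_0(y|\theta)|\,dy\le\delta .$$

To pass to the posterior, let $p(y)=\int p_0(y|\theta)\pi(d\theta)$ and
$$B=\iint\frac{p_0(y|\theta)^2}{p(y)}\,\pi(d\theta)\,dy .$$
This quantity governs importance sampling from the prior even when the likelihood is known. By data processing it is at most its value for the full data, whatever the summaries. For a uniform prior on a cube, and observation log-densities uniformly Lipschitz in $\theta$, it is $O(n^{\dim\theta})$. Indeed, the full likelihood then changes by a bounded factor over distances $1/n$.

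**Corollary 3.1.** *In the setting of Theorem 3.2, draw $\theta^1,\dots,\theta^J$ independently from $\pi$, with $J=\lceil B/\delta^2\rceil$. For $|\varphi|\le1$ put*
$$\widehat\eta(\varphi|y)=\frac{\sum_j\varphi(\theta^j)\widehat p(y|\theta^j)}{\sum_j\widehat p(y|\theta^j)},\qquad 0/0=0 .$$
*If the observed summary $Y$ has density $p$, then $\mathbb E|\widehat\eta(\varphi|Y)-\eta_0(\varphi|Y)|\le4\delta$.*

These results are not a central limit theorem in disguise.

**Proposition 3.3.** *Let the $U_i$ be uniform on $[0,1]$, with frequencies $1,\dots,d/2$ and $4\le d\le n$. The total variation distance between the law of $S$ and the Gaussian law with the same mean and covariance is at least $1-Cn/d^2$.*

## 4 Summary

We have shown that zero-tolerance inference from a forward simulator can be carried out in polynomial time with nearly as many summaries as observations. The result concerns complexity. The degree of the polynomial in our proof is large, and we make no claim about practical performance.

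The guarantee is an average over summaries drawn from the model, so it does not address misspecification. For given $n$ and $d$, condition (4) allows accuracies down to about $nk_*\exp\{-c(\gamma n/rd)^{1/4}\}$, but not arbitrarily small ones. In the state-space model of [9], the observations are independent given the latent path, so the likelihood results apply with that path as $\theta$. The factor $B$ may then be exponential. Integrating out such a path in polynomial time is not addressed here.

## Appendix A. Proof of Proposition 3.1

We work in frame coordinates.

**Contraction.** On the convex set $\Omega$, the differential of $z-M^{-2}\nabla\Phi(z)$ has squared norm at most $1-M^{-2}$. Projection and convolution do not increase Lipschitz constants. Hence $z-M^{-2}b(z)$ is $(1-\frac12M^{-2})$-Lipschitz on $\mathbb C^d$. It follows that $b$ is $2M^2$-Lipschitz and
$$\operatorname{Re}\,\overline{(z-w)}\cdot(b(z)-b(w))\ge\tfrac12|z-w|^2. \tag{5}$$
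Solutions of (1) with the same noise therefore approach each other at rate $e^{-s/2}$. Starting at time $-\infty$ gives the unique stationary law, and Itô's formula gives
$$\mathbb E_\Phi|z|^2\le4|b(0)|^2+4d. \tag{6}$$

The derivatives of $b$ of each fixed positive order are moderate. Differentiating (1) and using variation of constants shows, by induction on the order, that each such derivative of the flow $z_0\mapsto z_s$ is bounded by $M^Ce^{-s/2}$.

**Confinement.** By (5), shifting $W$ by a path $h$ moves $z_s$ by at most $\sqrt2\|\dot h\|_{L^2}$. Gaussian concentration [5] then shows that a $\lambda$-Lipschitz real function of $z_s$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/\lambda^2}$.

Reversing the sign of the noise conjugates $z_s$, so $v\cdot\operatorname{Im}z_s$ has mean zero. Its Lipschitz constant is at most $K^{-1/2}$ for $v\in\mathcal V$. A union bound and (6) give $z_s\in\frac14\Omega$ outside an event of negligible probability. Apply this on a time grid of mesh $M^{-C}$. Between grid times, use the moderate bound on the drift in $\Omega$ and the reflection principle for $W$. We obtain
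$$\mathbb P\big(z_s\in\tfrac12\Omega\text{ for all }0\le s\le M\big)\approx1. \tag{7}$$

This holds for the stationary process and for $z_0=0$. It also holds when $z_0$ has a stationary law from a frame with $A'\succeq A$. Indeed, such a $z_0$ is a $\sqrt2$-Lipschitz function of an independent noise in the present coordinates. It has the same conjugation symmetry, and $\mathbb E|z_0|^2\le CM^{30}$.

**Integration by parts.** Let $z$ be stationary. A *test function* is a smooth function on $\mathbb C^d$, possibly random but independent of $z$, with two properties:

- it and its derivatives of each fixed order are uniformly moderate;
- it is holomorphic near $z$ outside an event of negligible probability.

Write $\partial_j$ for the Wirtinger derivative in $z_j$. For a vector $F$ of test functions put $\mathcal DF=\sum_j(\partial_j+b_j)F_j$. We claim
$$\mathbb E_\Phi\,\mathcal DF(z)\approx0. \tag{8}$$

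Let $\mathcal L$ be the generator of (1), and let $\partial b$ be the complex-linear part of the differential of $b$. Set $\mathcal L_1F=\mathcal LF-(\partial b)^TF$. Define
$$\dot J_s=-\partial b(z_s)J_s,\quad J_0=I,\qquad F_s(z_0)=J_s^TF(z_s),$$
using fresh noise for the flow. Averaging the infinitesimal form of (5) over phase rotations shows that $\partial b$ has Hermitian part at least $I/2$. Thus $F_s$ and its derivatives are bounded by $M^Ce^{-s/2}$. By the Feynman–Kac formula, $\partial_s\mathbb EF_s=\mathcal L_1\mathbb EF_s$.

On the event in (7), the flow and $J_s$ are holomorphic near the starting point. Since $z_s$ is stationary, $F_s$ is a vector of test functions for $s\le M$.

In the interior of $\frac34\Omega$ we have $\mathcal L=-\mathcal D\nabla$ on holomorphic functions. There the operators $D_j=\partial_j+\partial_j\Phi$ commute, and for holomorphic $F$,
$$(\mathcal L_1F+\nabla\mathcal DF)_k=\sum_jD_j(\partial_kF_j-\partial_jF_k).$$
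Applying $\sum_kD_k$ gives zero, by antisymmetry. Hence $\mathcal D\mathcal L_1F=\mathcal L\mathcal DF$ at such points. Bounding the exceptional event by Cauchy–Schwarz and using stationarity,
$$\frac d{ds}\mathbb E_\Phi\mathcal DF_s=\mathbb E_\Phi\mathcal D\mathcal L_1F_s\approx\mathbb E_\Phi\mathcal L\mathcal DF_s=0 .$$
At $s=M$ the expectation $\mathbb E_\Phi\mathcal DF_s$ is negligible. This proves (8).

**Response.** Let $G$ be a deterministic test function and put $G_s(z_0)=G(z_s)$. The drift for $\Phi+tV$ is $b+t\widetilde{\nabla V}$. The function $u=\int_0^\infty(\mathbb EG_s-\mathbb E_\Phi G)\,ds$ has bounded derivatives and solves $-\mathcal Lu=G-\mathbb E_\Phi G$. Integrate this equation against the stationary law for $\Phi+tV$, divide by $t$, and let $t\to0$. Using (7) and the decay of the flow derivative,
$$\frac d{dt}\Big|_{t=0}\mathbb E_{\Phi+tV}G\approx-\int_0^M\mathbb E_\Phi[\partial\widetilde V\cdot\partial G_s]\,ds .$$
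By (8) with $F=\widetilde V\partial G_s$, the integrand differs negligibly from
$$\mathbb E_\Phi[\widetilde V\mathcal LG_s]=\frac d{ds}\mathbb E_\Phi[\widetilde V(z_0)G(z_s)].$$
Contraction makes the two factors negligibly correlated at $s=M$. Therefore
$$\frac d{dt}\Big|_{t=0}\mathbb E_{\Phi+tV}G\approx\mathbb E_\Phi[\widetilde VG]-\mathbb E_\Phi\widetilde V\;\mathbb E_\Phi G. \tag{9}$$

**Part (a).** On the triangle of actions with vertices $Q$, $\Phi$ and $\Phi+V$, consider the one-form that sends a direction $V'$ to $\langle V'\rangle$. The right side of (9) is symmetric in $\widetilde V$ and $G$, so the exterior derivative of this form is negligible. Green's theorem gives (a).

**Part (b).** Apply (8) to constant fields and to the extensions of linear fields. For $\Phi=z\cdot Hz/2-y\cdot z$ this gives
$$\langle z\rangle_\Phi\approx H^{-1}y,\qquad\langle zz^T\rangle_\Phi\approx H^{-1}yy^TH^{-1}-H^{-1}.$$
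Thus $\langle-z\rangle_\Phi$ and $\langle zz^T/2\rangle_\Phi$ are, up to negligible errors, the derivatives of the Gaussian log-density in $y$ and $H$. Integrate along the segment in (2).

**Part (c).** Put $R=\widetilde V-\langle V\rangle_\Phi$. By (5), the stationary processes for $\Phi$ and $\Phi+tV$, driven by the same noise, differ by at most $4K^{-1/2}$. So $\mathbb E_{\Phi+tV}R=O(1/K)$. By concentration, $|R|<1$ outside an event of negligible probability, and $\mathbb E_\Phi e^{2|R|}\le C$.

Let $\chi$ be a smooth compactly supported function equal to one on the unit disc, and put $h(t)=\mathbb E_{\Phi+tV}[\chi(R)e^{(1-t)R}]$. By (9),
$$h'(t)\approx-h(t)\,\mathbb E_{\Phi+tV}R,\qquad h(1)\approx1 .$$
Hence $h(0)\approx\exp\int_0^1\mathbb E_{\Phi+tV}R\,dt$. Cauchy–Schwarz gives $h(0)\approx\mathbb E_\Phi[e^R;z\in\frac12\Omega]$. Multiply by $e^{\langle V\rangle_\Phi}$ and use (a).

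**Part (d).** Let $Q'$ be the reference quadratic of the second frame. Every $\Psi$ on the segment from $Q'$ to $\Phi$ is an action in both frames.

Start the first-frame diffusion for $\Psi$ from the second-frame stationary law. Let $G$ be the first-frame extension of $\Phi-Q'$. By (7), $\partial G_s$ is a vector of test functions for that initial law. The expression $\sum_j(\partial_j+\partial_j\Psi)F_j$ is invariant under real linear changes of coordinates. So (8) for the second frame gives
$$\frac d{ds}\mathbb EG(z_s)=\mathbb E\,\mathcal LG_s(z_0)\approx0,\qquad s\le M .$$
By contraction, the two values of $\langle\Phi-Q'\rangle_\Psi$ differ negligibly. By (a), so do the two values of $\log\mathcal Z(\Phi)-\log\mathcal Z(Q')$. By (b), so do those of $\log\mathcal Z(Q')$. ∎

## Appendix B. Proof of Proposition 3.2

The definition of $q$ commutes with translations. We therefore take the system to have mean zero, and use frame coordinates.

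**The function $\Lambda-y\cdot z$ is an action.** Translate a site so that one of its atoms $\xi_j$ is zero. For $z=a+\mathrm it\in\Omega$, all phases $t\cdot\xi_j$ have modulus at most $1/10$. Its moment generating function therefore has positive real part.

Let $\nu^a$ be its law tilted by $e^{a\cdot\xi}$, and put $w_j=e^{\mathrm it\cdot\xi_j}/\nu^a(e^{\mathrm it\cdot\xi})$. The Hessian of its cumulant generating function at $z$ is
$$\tfrac12\sum_{j,k}\nu^a_j\nu^a_k\,w_jw_k\,(\xi_j-\xi_k)(\xi_j-\xi_k)^T .$$
Here $\operatorname{Re}(w_jw_k)\ge1/2$ and $|w_jw_k|\le2$. Summing over the sites gives $\operatorname{Re}\nabla^2\Lambda(z)\succeq\frac12\nabla^2\Lambda(a)$ and $\|\nabla^2\Lambda(z)\|\le2\|\nabla^2\Lambda(a)\|$, as required.

**Tails.** We show that
$$q(y)\le\exp(M^{13}-|y|). \tag{10}$$
Let $b$ be the drift field for $\Lambda$, so that $b(0)=0$. The field for $\Lambda-y\cdot z$ is $b-y$. Let $a(y)$ be the corresponding stationary mean, which is real.

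Stationarity gives $\mathbb Eb(z)=y$. The Gaussian Poincaré inequality gives $\mathbb E|z-a|^2\le4d$, so $|b(a)-y|\le M^3$. Consequently
$$y\cdot a\ge\tfrac12|a|^2-M^3|a|,\qquad|y|\le2M^2|a|+M^3 .$$
These imply $y\cdot a(y)\ge|y|$ for $|y|\ge M^6$. For $|y|\le M^6$, (6) gives $|a(y)|\le3M^6$. Also $\log q(0)\le CM^2$, by (2) and (6). Finally, Proposition 3.1(a) gives
$$\log q(y)-\log q(0)\approx-\int_0^1y\cdot a(ty)\,dt .$$
This proves (10). As $q$ is supported in a ball of volume at most $e^{M^2}$, the region $|y|\ge M^{14}$ contributes negligibly to every integral below.

**Part (a).** Translate $\nu$ to have an atom at zero, and let $|y|\le M^{14}$. Apply Proposition 3.1(c) with $V=\log\nu(e^{\xi\cdot z})$, and also with $V=\xi\cdot z$ for each atom $\xi$. Up to negligible relative errors,
$$\frac{q_{\mathfrak S+\nu}(y)}{q(y)}=\int\mathbb E_{\Lambda-y\cdot z}\big[e^{\xi\cdot z};z\in\tfrac12\Omega\big]\nu(d\xi)=\int\frac{q(y-\xi)}{q(y)}\nu(d\xi).$$
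The terms on the right are positive, so averaging does not increase their relative error. Multiply by $q(y)$ and integrate.

**Part (b).** Use Proposition 3.1(d) where $|y|\le M^{15}$ in the first frame. Elsewhere the first version vanishes. There $|y|\ge M^{14}$ in the second frame, and (10) applies.

**Part (c).** For $|y|\le M^{14}$, the last assertion of Proposition 3.1(c), with $V=v\cdot z$ and $V=2v\cdot z$, gives
$$q(y-v)^2\le2q(y)q(y-2v).$$
Integrate over $v$, take square roots, and apply Cauchy–Schwarz in $y$. ∎

## Appendix C. Proof of Theorem 3.1

For integrable functions, $\approx$ now refers to $L^1$ distance. We take $C$ in (3) large enough that $m\ge160DK^3$.

**Step 1: the effect of padding.** Suppose the differences of a site $\nu$ satisfy $K^2v^TA^{-1}v\le1/K$. Let $H(a)$ be the total covariance of the padded site under a real tilt $a\in\Omega$. We claim
$$\tfrac18\operatorname{Cov}\nu\preceq H(a)\preceq(2K^2+1)\sum_vvv^T, \tag{11}$$
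where the sum runs over the differences of $\nu$.

With $g(x)=e^x/(1+e^x)^2$, the padding for $v$ contributes
$$K^2vv^T\sum_jg(Ka\cdot v-K-j).$$
The sum is at most $2$, which gives the upper bound. If $a\cdot v\ge1$, the sum is at least $1/5$, because $Ka\cdot v\le M^{16}$. In that case call $\pm v$ *active*.

If $a\cdot\xi$ has range at most $2$ over the atoms, the tilted law is at least $e^{-2}\nu$. This gives the lower bound. Otherwise, a maximizing atom and a minimizing atom have an active difference, and every atom has an active difference with one of them. Each difference $w$ is then a sum of at most three active ones. Hence $ww^T\preceq45K^{-2}H(a)$. Since $\operatorname{Cov}\nu$ is an average of the matrices $ww^T/2$, (11) follows.

**Step 2: the levels.** For $l\ge1$ and $i\in I_l$, independently draw the pair $(U_i,U_i^l)$ of (A1). Let $\nu_i$ be uniform on its two $\psi$-values. For $i\in I_0$ let $\nu_i=\widehat\nu_i$. In both cases $\mathbb E\nu_i$ is the law of $\psi(U_i)$. Call batch $l$ *good* if
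$$\sum_{i\in I_l}(\operatorname{Cov}\nu_i+\Sigma_{L+1}/4)\succeq m\Sigma_l/10. \tag{12}$$

We use the matrix Chernoff bound [19]. For independent positive semidefinite $d\times d$ matrices of norm at most $R$, whose sum has mean at least $\mu I$, the sum is at least $\mu I/2$ except with probability $de^{-\mu/(8R)}$.

After normalization by $\Sigma_l$, each term in (12) has mean at least $I/4$ and norm at most $D$. So each batch is good outside an event of negligible probability. The same holds with any one index omitted.

Let $\mathfrak T_{L+1}$ consist of $\epsilon Z$ alone. Obtain $\mathfrak T_l$ from $\mathfrak T_{l+1}$ by adding the padded sites of batch $l$. Suppose all batches are good. By (A1), every difference $v$ of an original site in batch $l$ satisfies
$$K^2v^TA_{l+1}^{-1}v\le160DK^2/m\le1/K.$$
The same bound holds for every larger frame matrix.

By (11), (12) and $\epsilon^2I=n\Sigma_{L+1}$, the real Hessian of $\mathfrak T_l$ is at least $2A_l$ on the ball of that frame. Adding sites preserves this. The upper bound in (11) gives a total Hessian of at most $(160+3N^2)nA\preceq MA/2$ in each frame used. Thus every system between $\mathfrak T_{l+1}$ and $\mathfrak T_l$ fits $A_{l+1}$, and $\mathfrak T_l$ fits $A_l$. Moreover,
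$$A_{l+1}\preceq A_l\preceq(D+1)A_{l+1}\preceq MA_{l+1}.$$
We let $\mathcal V$ contain the differences in use. Changes of $\mathcal V$ are covered by Proposition 3.2(b).

By Proposition 3.1(b), $q_{\mathfrak T_{L+1}}\approx p_{\mathfrak T_{L+1}}$. Now add the sites one at a time, changing frame after each batch. The number of steps is moderate, and convolution with a probability law contracts $L^1$. Proposition 3.2 therefore gives
$$q_{\mathfrak T_0}\approx p_{\mathfrak T_0}. \tag{13}$$

**Step 3: bias.** Let $\mathfrak B$ consist of $\epsilon Z$ and the padded pools of batch $0$. When that batch is good, $\mathfrak B$ fits $A_0$ by itself. We can reach $\mathfrak T_0$ a second way, by adding the other batches to $\mathfrak B$ within this frame.

Each addition changes $1+\|q\|_1$ by a negligible relative amount. So (13) gives $\|q_{\mathfrak B}\|_1\approx1$. Let $\rho$ be the convolution of the $\nu_i$ for $i\notin I_0$. Padding changes $\rho$ negligibly in total variation, and so
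$$q_{\mathfrak B}*\rho\approx q_{\mathfrak T_0}\approx p_{\mathfrak T_0}\approx p_{\mathfrak B}*\rho .$$
Average over the pairs, noting that bad batches contribute negligibly. With $\bar\rho$ the law of $\sum_{i\notin I_0}\psi(U_i)$, we obtain
$$q_{\mathfrak B}*\bar\rho\approx p_{\mathfrak B}*\bar\rho. \tag{14}$$

Let $\widehat q$ be the function $q_{\mathfrak S}$ of the algorithm, set to zero if batch $0$ is not good. On the good event, Proposition 3.2 shows that $\widehat q$ differs negligibly from $q_{\mathfrak B}$ convolved with the remaining pools. In particular $\|\widehat q\|_1\approx1$ there. Average over the remaining pools, apply (14), and then average over the pools of batch $0$. This gives
$$\mathbb E\widehat q\approx p_\epsilon. \tag{15}$$

**Step 4: fluctuations.** Let $\widehat q\,'$ be an independent copy of $\widehat q$. Replace the pools by their copies one at a time.

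At replacement $i$, let $q_{-i}$ be the function for the system without pool $i$ and its padding. Set it to zero if (12) fails for $I_0\setminus\{i\}$. It is independent of both versions of pool $i$. Steps 2 and 3 apply with that index omitted, so its mass is zero or $\approx1$.

By Proposition 3.2, the expected $L^1$ change at this replacement is, up to a negligible term,
$$\mathbb E\|q_{-i}*(\widehat\nu_i-\widehat\nu_i')\|_1\le\sqrt{2/N}\;\mathbb E\int\Big(\int q_{-i}(y-v)^2\nu(dv)\Big)^{1/2}dy .$$
Here $\nu$ is the law of $\psi(U_i)-\psi(u)$ for a fixed $u$. By (A1) with $l=0$, it meets the condition of Proposition 3.2(c) for almost every $u$. The right side is therefore at most $3/\sqrt N$. Summing and using Jensen's inequality,
$$\mathbb E\|\widehat q-\mathbb E\widehat q\|_1\le\mathbb E\|\widehat q-\widehat q\,'\|_1\le3n/\sqrt N+M^Ce^{-cK}. \tag{16}$$

**Step 5: computation.** Return zero if $y$ is outside the ball defining $q_{\mathfrak S}$. Otherwise draw $t$ uniformly from $[0,1]$. Run the Euler scheme for the action $Q+t(\Phi-Q)$ from zero to time $M$, with step $h$. Record $\operatorname{Re}(\Phi-Q)$ at the endpoint, or record zero if the path leaves $\frac34\Omega$. Only the unextended gradient is evaluated, and it is an explicit sum of moderately many terms.

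For $h\le M^{-5}$, (5) makes the Euler map for the extended drift a contraction by the factor $1-h/4$. Its pathwise error is thus at most $8M^2$ times the largest oscillation of the diffusion over one step. That oscillation is at most $M^C\sqrt h$ outside an event of negligible probability, for $h$ any fixed inverse power of $M$. By (7), a sufficiently high power makes the recorded value a moderate random variable whose mean is within $\delta/20$ of the integral in (2).

An average of moderately many runs is then within $\delta/10$ of the integral with probability at least $3/4$. Take the median of moderately many such averages and insert it into (2). The failure probability can be made $\exp(-M^{C'})$ for any fixed $C'$, while the error in the exponent is always moderate. Hence
$$\mathbb E\big[\,|\widehat p(y)-\widehat q(y)|\ \big|\ \text{pools}\big]\le\tfrac\delta4\,\widehat q(y).$$
The total cost is moderate.

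Finally choose $C_0$ so that all the negligible errors above are at most $\delta/100$. Combining the last display with (15) and (16) proves the theorem. ∎

## Appendix D. Proofs of Theorem 3.2 and Corollary 3.1

We regard the observations as points of the torus. By (A2), each is uniform with probability $\gamma$, and is otherwise drawn from a residual law.

**Removing the tolerance.** We use splitting followed by integration by parts, a device familiar from [4]. Condition on the set $I$ of uniform observations and on the values of the others. We have $|I|\ge\gamma n/2$ except with probability $e^{-\gamma n/8}$. Put
$$G(u)=\sum_{i\in I}\nabla\psi(u_i)\nabla\psi(u_i)^T .$$
Each term has mean $2\pi^2\operatorname{diag}(|k|^2)$, and has trace $d$ after normalization by this mean. Matrix Chernoff gives $G\succeq2I$ except with probability $de^{-\gamma n/(16d)}$. In particular, the analytic map $u\mapsto S$ has full rank somewhere, and hence almost everywhere. So $S$ has a density.

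Let $\chi$ be $\lambda_{\min}(G)-1$ clipped to $[0,1]$. For a unit vector $e$, consider the vector field
$$X=\chi\,\big(\nabla\psi(u_i)^TG^{-1}e\big)_{i\in I}.$$
It is $(nk_*)^C$-Lipschitz, and the derivative of $S$ along it is $\chi e$. Integration by parts on the torus gives, for smooth bounded $\phi$,
$$|\mathbb E[\chi\,\partial_e\phi(S)]|=|\mathbb E[\phi(S)\operatorname{div}X]|\le(nk_*)^C\|\phi\|_\infty .$$
Translating the $\chi$-weighted law of $S$ by $w$ therefore changes it by at most $(nk_*)^C|w|$ in $L^1$. It follows that
$$\|p_\epsilon-p_0\|_1\le(nk_*)^C\epsilon+4de^{-\gamma n/(16d)} .$$
By (4), this is at most $\delta/2$ for $\epsilon=\delta(nk_*)^{-C'}$, with $C'$ a suitable absolute constant.

**Verifying (A1).** For $l\ge1$, put $U_i^l=U_i+2^{-l}T$ when $U_i$ comes from the uniform component, where $T$ is independent and uniform on $[-\frac12,\frac12]^r$. Otherwise put $U_i^l=U_i$. This preserves the law of $U_i$.

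By orthogonality, $\mathbb E[vv^T]$ is diagonal. Both entries for frequency $k$ equal
$$\gamma\Big(1-\prod_{j=1}^r\frac{\sin(\pi2^{-l}k_j)}{\pi2^{-l}k_j}\Big)\ge c\gamma\min(1,4^{-l}|k|^2).$$
Here we used $|\sin(\pi x)/(\pi x)|\le e^{-c\min(1,x^2)}$. Let $\Gamma_l$ be the diagonal matrix of these lower bounds, with $c\le1$. For the independent pair at $l=0$, we have $\mathbb E[vv^T]\succeq\gamma I\succeq\Gamma_0$.

At every level, the two coordinates of $v$ for frequency $k$ have total square at most $\min(4,\pi^2r4^{-l}|k|^2)$. Since $\Gamma_{l+1}\succeq\Gamma_l/4$,
$$v^T\Gamma_{l+1}^{-1}v\le D:=Crd/\gamma .$$
Take $L=\lceil\log_2(k_*\sqrt n/\epsilon)\rceil$, so that $n|v|^2/\epsilon^2\le D$ at level $L$. Then (A1) holds with $\Sigma_l=\Gamma_l+\epsilon^2I/n$ for $l\le L$, and $L+1\le C\log(nk_*/\delta)$.

Apply Theorem 3.1 with accuracy $\delta/4$ and $N=\lceil(12n/\delta)^2\rceil$. Condition (3) follows from (4), and the total error is at most $\delta$. ∎

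**Corollary 3.1.** Let $\widehat P_\varphi(y)=J^{-1}\sum_j\varphi(\theta^j)\widehat p(y|\theta^j)$ and $P_\varphi(y)=p(y)\eta_0(\varphi|y)$. Since $|\widehat\eta|\le1$,
$$p\,|\widehat\eta-\eta_0|\le|\widehat P_1-P_1|+|\widehat P_\varphi-P_\varphi| .$$
By Theorem 3.2 and Cauchy–Schwarz, each term on the right has expected integral at most
$$\delta+J^{-1/2}\int\Big(\int p_0(y|\theta)^2\pi(d\theta)\Big)^{1/2}dy\le\delta+\sqrt{B/J}\le2\delta .\qquad∎$$

## Appendix E. Proof of Proposition 3.3

Put $X_k=n^{-1/2}\sum_ie^{2\pi\mathrm ikU_i}$ and
$$T=\sum_{j,k\ge1,\ j+k\le d/2}X_jX_k\overline{X_{j+k}} .$$
This is a function of $S$. Each term has mean $n^{-1/2}$, so $\mathbb ET\ge cd^2/\sqrt n$. Under the Gaussian law its mean is zero.

Expand $\mathbb E|T-\mathbb ET|^2$ in cumulants [17]. The sum runs over four indices and over partitions of six factors that connect the two triples. A block of size $s$ contributes $O(n^{1-s/2})$, and vanishes unless its signed frequencies sum to zero. In particular there are no singletons.

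A connecting partition with $a\le3$ blocks imposes $a-1$ independent linear constraints on the indices. This is because the only linear relations among the six frequencies are generated by the sums over each triple. Such a partition contributes
$$O(d^{5-a}n^{a-3})=O(d^2).$$
Under the Gaussian law only the pairings remain. Both variances are therefore $O(d^2)$. Chebyshev's inequality, applied to the event that $\operatorname{Re}T$ exceeds half its true mean, completes the proof. ∎
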